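# A WORST-CASE LOWER BOUND FOR THE COMBINATION TECHNIQUE IN MAP DENSITY ESTIMATION IN THREE AND MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum a posteriori density estimator of Griebel and Hegland is considered for $n$ points in $[0,1]^d$, $d\ge3$, and a fixed tensor product prior of first order. For all data, the Galerkin method reaches a fixed $L_1$-accuracy with $O(n^d)$ unknowns on a full grid and with $O(n\log^{2d-2}n)$ unknowns on a sparse grid. It is shown that the noniterated combination technique, even with optimized coefficients, loses this gain entirely in the worst case. For large $n$, data are constructed on which its $L_1$-error is at least $2-\varepsilon$ unless a single component grid has more than $n^d/(\log n)^{C(d,\varepsilon)}$ cells. A second example gives a statistical lower bound for random samples from bounded, $n$-dependent densities, under stronger regularization and a growth restriction on the coefficients.

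**Key words.** density estimation, sparse grids, combination technique, Opticom, lower bounds

**AMS subject classifications.** Primary, 65C60; Secondary, 65N30, 62G07

## 1. Introduction.

> No general proof of convergence for the combination technique exists.
> *A. Chernov and A. Reinarz* [1].

Despite this gap, the combination technique [2] is a standard way to use sparse grids [3]. One solves a problem independently on several small anisotropic grids and forms a linear combination of the results. If the usual coefficients perform poorly, one may optimize them. This is the Opticom method [4, 5].

Density estimation is a natural application. Following the penalized likelihood approach of [6, 7], Griebel and Hegland [8] characterize the maximum a posteriori (MAP) estimator with a Gaussian process prior by a convex variational problem. They discretize it on full grids, which confines them to three dimensions, and propose Opticom and related combination techniques for higher dimensions. Wong and Hegland [9] later tested this proposal numerically.

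There are good reasons for the proposal. The prior has product form, and the combination technique is exact when the underlying Galerkin projections commute [5]. For linear differential equations, convergence is known under suitable regularity assumptions [10, 11, 12]. In regression, where the classical coefficients can amplify sampling noise, optimized coefficients have proved an effective remedy [4, 13]. We are not aware of a published lower bound for combination techniques applied to the MAP density estimator.

Here we show that, for $d\ge3$, the worst-case number of unknowns of these methods is that of the full grid, up to logarithmic factors. Fix the prior of [8] and a number $\varepsilon>0$. For every large $n$ we construct $n$ data points with the following property. Every linear combination of solutions on grids with at most $n^d/(\log n)^C$ cells gives a density at $L_1$-distance at least $2-\varepsilon$ from the MAP estimate. The largest possible distance is $2$.

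Both the grids and the coefficients may depend on the data. The only restriction is that the combination be bounded by $n^{\log n}$, which holds automatically for the classical, the dimension-adaptive, and the optimized technique. In contrast, the sparse grid Galerkin method needs only $O(n\log^{2d-2}n)$ unknowns for any fixed accuracy and any data. The obstacle is therefore the decoupling of the grids.

A second example shows that the loss can exceed the statistical error. It uses independent samples from an $n$-dependent density with values in $[1/2,2]$ and a penalty weight $n^{-\kappa}$, $0<\kappa<1$. The sparse grid Galerkin estimate has algebraically small error. Combinations with moderately bounded coefficients have error at least a negative power of $\log n$ until their grids are almost full.

The construction uses log-linear models [14]. The fitted model contains a product of $d$ parameters, while every component grid misses at least one of them. Such products are familiar from multiparty communication complexity, and we borrow the Cauchy–Schwarz argument of Babai, Nisan, and Szegedy [15]. The main work is to make the estimator form this product when the parameters are stored near the finest scale that the prior admits.

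Section 2 introduces the methods and gives the upper bounds. Section 3 constructs a finite model. Section 4 places it in the unit cube and examines what the component grids can recover. Section 5 contains the two lower bounds.

## 2. The MAP estimator and its discretizations.

Let $T=[0,1]^d$, and let $H$ be the tensor product of $d$ copies of $H_0^1[0,1]$. As in [8, section 6.2], its norm is

$$\|v\|_H^2=\lambda\sum_{I\subset\{1,\dots,d\}}\beta^{2(d-|I|)}\|\partial_Iv\|_2^2,\qquad \lambda=\frac{\alpha}{n},$$

where $\partial_I=\prod_{i\in I}\partial_i$ and $\alpha,\beta>0$. The parameter $\beta$ is fixed throughout. With $\partial=\partial_1\cdots\partial_d$ one has

$$v(x)=\int_{[0,x]}\partial v,\qquad \lambda\|\partial v\|_2^2\le\|v\|_H^2\le(1+\beta^2)^d\lambda\|\partial v\|_2^2. \tag{1}$$

We identify densities with measures and write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_H$. By (1),

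$$\|\delta_x\|_*^2\le\lambda^{-1},\qquad \|\delta_x-\delta_y\|_*^2\le\lambda^{-1}|x-y|_1. \tag{2}$$

Put $\gamma(v)=\log\int_Te^v$ and $f_v=e^{v-\gamma(v)}$. For a probability measure $\mu$, normally the empirical measure of the data, let

$$j(v)=\tfrac12\|v\|_H^2+\gamma(v)-\int v\,d\mu .$$

This functional is continuous and strongly convex. On each closed subspace $V\subset H$ it has a unique minimizer $u_V=u_V[\mu]$, characterized by

$$(u_V,v)_H+\int vf_{u_V}=\int v\,d\mu,\qquad v\in V. \tag{3}$$

The MAP estimate is $f_u$ with $u=u_H$. Taking $v=u_V$ in (3) and using (2) gives

$$\|u_V\|_\infty\le2/\lambda. \tag{4}$$

**2.1. Component grids and their combinations.** For $l\in\mathbb N^d$, let $V_l\subset H$ consist of the piecewise multilinear functions on the grid with mesh sizes $2^{-l_i}$. This grid has $2^{|l|}$ cells, where $|l|=l_1+\dots+l_d$. We write $u_l=u_{V_l}$. The sparse grid space $S_L=\sum_{|l|\le L}V_l$ has dimension $O(2^LL^{d-1})$.

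A combination technique selects a finite index set $\mathcal I$ and returns $f_v$, where

$$v=\sum_{l\in\mathcal I}c_lu_l .$$

The classical and dimension-adaptive techniques use downward closed index sets and inclusion–exclusion coefficients, so that $|c_l|\le2^d$. Opticom minimizes $j$ over the span of the $u_l$, so its result satisfies (4).

**2.2. Stability and error bounds.** Write $\mathrm{KL}(g\|f)=\int g\log(g/f)$ and recall Pinsker's inequality $\|g-f\|_1^2\le2\,\mathrm{KL}(g\|f)$. The arguments of this subsection are penalized versions of standard ones for exponential families; compare [16].

PROPOSITION 1. *Let $V\subset H$ be a closed subspace, $w\in V$, and $g$ a bounded density. Then, for probability measures $\mu,\mu'$,*

$$\mathrm{KL}(g\|f_{u_V[\mu]})\le \mathrm{KL}(g\|f_w)+\tfrac12\big(\|w\|_H+\|\mu-g\|_*\big)^2, \tag{5}$$

$$\|f_{u_V[\mu]}-f_{u_V[\mu']}\|_1\le\tfrac12\|\mu-\mu'\|_*. \tag{6}$$

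*Proof.* Up to an additive constant,

$$j(v)=\tfrac12\|v\|_H^2+\mathrm{KL}(g\|f_v)-\int v\,d(\mu-g).$$

Inequality (5) follows from $j(u_V)\le j(w)$ and $ab-a^2/2\le b^2/2$.

For (6), subtract the two equations (3) and test with the difference $z$ of the solutions. If $f,f'$ are the two densities, this gives

$$\|z\|_H^2+\mathrm{KL}(f\|f')+\mathrm{KL}(f'\|f)\le\|z\|_H\|\mu-\mu'\|_* .$$

The two divergences thus sum to at most $\|\mu-\mu'\|_*^2/4$. Now apply Pinsker's inequality. ∎

PROPOSITION 2. *There is a constant $C=C(d,\beta)$ such that, for every $\mu$ and $L\ge d$,*

$$\|f_u-f_{u_V}\|_1^2\le C\lambda^{-1}\begin{cases}2^{-L},&V=V_{(L,\dots,L)},\\ 2^{-L}L^{d-1},&V=S_L.\end{cases}$$

*Proof.* Let $k_x$ be the reproducing kernel of $H$ and put $\epsilon_V=\sup_x\operatorname{dist}_H(k_x,V)$. Let $v$ be the orthogonal projection of $u$ onto $V$, and let $z=u-v$. Then $\|z\|_\infty\le\epsilon_V\|z\|_H$, while (3) gives $\|z\|_H^2=(u,z)_H\le2\|z\|_\infty$. Hence $\|z\|_\infty\le2\epsilon_V^2$. By (3) and $\|v\|_H\le\|u\|_H$,

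$$\tfrac12\|u-u_V\|_H^2+\mathrm{KL}(f_u\|f_{u_V})=j(u_V)-j(u)\le j(v)-j(u)\le4\epsilon_V^2 .$$

The function $\lambda k_x$ is a product of Green's functions of $-d^2/dx^2+\beta^2$, whose derivatives have uniformly bounded variation. Nodal interpolation replaces a derivative by its cell averages. The hierarchical increments of $\lambda k_x$ therefore have orthogonal mixed derivatives, of squared $L_2$-norm $O(2^{-|l|})$ at level $l$. Summation over the omitted levels bounds $\epsilon_V^2$ as required. ∎

For fixed $\alpha$, any fixed accuracy is thus reached with $O(n^d)$ unknowns on a full grid and with $O(n\log^{2d-2}n)$ unknowns on a sparse grid.

## 3. A log-linear model with hidden interactions.

From now on $d\ge3$. We first model the fact that the prior admits an oscillation when the product of its frequencies in the coordinate directions is small enough. Fix an integer $W\ge1$.

DEFINITION 1. *A* sign *is a variable with values $\pm1$, equipped with a direction in $\{1,\dots,d\}$ and a nonnegative integer weight. To obtain the weight of a product of signs, cancel all squares, take the largest remaining weight in each direction (zero if there is none), and add these $d$ numbers. The product is* cheap *if its weight is at most $6W$, and* hidden *otherwise.*

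**3.1. Chains of signs.** Define

$$b_{-1}=b_0=2,\qquad \bar b_k=\min(b_k,2W),\qquad b_k=\min(3W,\bar b_{k-1}+\bar b_{k-2}-1)\quad(k\ge1).$$

This sequence is nondecreasing. Until a cap becomes active, $b_k-1$ obeys the Fibonacci recursion. Once two consecutive terms are at least $2W$, the next is $3W$. The first index $K$ with $b_K=3W$ thus satisfies $1\le K=O(1+\log W)$.

We introduce the following signs, where $1\le i\le d$.

- For $0\le k\le K+3$, the sign $\xi_{i,k}$ has direction $i$ and weight $6W-b_{\min(k,K)}$.
- For $0\le k\le K$, the sign $a_{i,k}$ has weight $\bar b_{k-1}$. Its direction alternates with $k$ between two fixed elements of $\{1,2,3\}\setminus\{i\}$.
- The signs $a_{i,K+1},a_{i,K+2},a_{i,K+3}$ have weight $2W$ and directions $1,2,3$, respectively.
- The signs $\zeta_1,\dots,\zeta_{d-1}$ have direction $1$ and weight $3W$. We put $\zeta_0=\zeta_d=1$.

The set $G$ of *generators* consists of the products

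$$g_{i,0}=\xi_{i,0}a_{i,0},\qquad g_{i,k}=\xi_{i,k-1}\xi_{i,k}a_{i,k}\quad(1\le k\le K+3),\qquad g_{i,K+4}=\zeta_{i-1}\xi_{i,K+3}\zeta_i .$$

For $B\subset G$ put $g_B=\prod_{g\in B}g$.

LEMMA 1.

1. *If the signs are independent and uniform, then so are the generators.*
2. *Every generator is cheap, and so is $g_G$.*
3. *If $B\ne G$ contains both $g_{i,0}$ and $g_{i,1}$ for some $i$, then $g_B$ is hidden.*

*Proof.* The sign $a_{i,k}$ occurs only in $g_{i,k}$. A nonempty product of generators containing none of these signs consists of generators $g_{i,K+4}$, and so contains some $\xi_{i,K+3}$. Every nonempty product thus has mean zero, which proves the first claim.

For $k\le K$, the weight of $g_{i,k}$ is $6W-b_{k-1}+\bar b_{k-1}\le6W$. The other generators involve at most two directions, with weight at most $3W$ in each. Each $\xi$ and each $\zeta$ occurs in exactly two generators. Hence $g_G$ is the product of all $a_{i,k}$, which has weight $6W$.

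For the third claim, let $k\ge1$ be maximal with $g_{i,0},\dots,g_{i,k}\in B$. Suppose first that $k\le K+3$, and put $k'=\min(k,K)$. Then $g_B$ contains $\xi_{i,k}$, $a_{i,k'}$, and $a_{i,k'-1}$. These have three different directions, so the weight of $g_B$ is at least

$$6W-b_{k'}+\bar b_{k'-1}+\bar b_{k'-2}\ge6W+1 .$$

If $k=K+4$, then $g_B$ contains a sign of weight $2W$ in each of the directions $1,2,3$. Regard the generators as vertices and the signs $\xi,\zeta$ as edges. This graph is connected, so some edge joins $B$ to its complement. The corresponding sign survives in $g_B$ and has weight at least $3W$. The total weight is then at least $7W$. ∎

**3.2. The data model and the fitted model.** Fix a set $G_0\subset G$ containing all $g_{i,0}$ and $g_{i,1}$. The other generators will be frozen at the value $1$. Call $B\subset G_0$ *visible* if $g_{B\cup E}$ is cheap for some $E\subset G\setminus G_0$. By Lemma 1, the empty set, the singletons, and $G_0$ are visible. No visible set other than $G_0$ contains both $g_{i,0}$ and $g_{i,1}$ for any $i$.

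We work on $\{\pm1\}^{G_0}$ with the uniform probability measure and write $y_B=\prod_{g\in B}y_g$. Given $t>0$ and $\theta\in\{\pm1\}^d$, let $t_g=\theta_it$ for $g=g_{i,0}$ and $t_g=t$ otherwise. Put

$$t_B=\prod_{g\in B}t_g,\qquad \tau=t^{|G_0|},\qquad q_\theta(y)=\sum_{B\ \text{visible},\ B\ne G_0}t_By_B . \tag{7}$$

LEMMA 2. *There are $t_0,C>0$, depending only on $|G_0|$, with the following property. For $t\le t_0$, the function $q_\theta$ is a positive density with $|q_\theta-1|\le Ct$. Moreover, there is a linear combination $\varphi_\theta$ of the $y_B$ with $B$ visible such that $|\varphi_\theta|\le1/2$ and*

1. *$\hat q_\theta=e^{\varphi_\theta}$ is a density, and $\hat q_\theta-q_\theta$ is orthogonal to $y_B$ for every visible $B$;*
2. *the function $\psi=2^{-d}\sum_\theta\theta_1\cdots\theta_d\,\varphi_\theta$ satisfies $|\psi|\ge\tau/2$ everywhere.*

*Proof.* The assertion about $q_\theta$ is immediate. Let $\Pi$ be the orthogonal projection onto the span of the visible $y_B$. On this span, the map $\Phi(\varphi)=\Pi e^\varphi$ satisfies $\Phi(0)=1$ and $\Phi'(0)=I$. It has a smooth local inverse, and we set $\varphi_\theta=\Phi^{-1}(q_\theta)$. This gives $\varphi_\theta=O(t)$ and the first claim.

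The function $\varphi^0_\theta=\sum_g\log(1+t_gy_g)$ lies in the same span, since each summand is affine in $y_g$. Furthermore,

$$\Phi(\varphi_\theta^0)=q_\theta+\theta_1\cdots\theta_d\,\tau y_{G_0}.$$

The derivative of $\Phi^{-1}$ is $I+O(t)$ between this point and $q_\theta$. Therefore

$$\varphi_\theta=\varphi_\theta^0-\theta_1\cdots\theta_d\,\tau y_{G_0}+O(t\tau).$$

Each summand of $\varphi_\theta^0$ depends on at most one $\theta_i$. Hence $\psi=-\tau(y_{G_0}+O(t))$. The constants are uniform because a set of given size has only finitely many families of subsets. ∎

## 4. Densities on the unit cube.

We take $M$ disjoint copies of the system of signs, indexed by $\iota$. We add $\log_2m$ signs of direction $1$ and weight $0$, which encode a *label* $r\in\{1,\dots,m\}$. The two examples use the following parameters, where $\Lambda\to\infty$ and $m$ is the least power of two with $m\ge\Lambda^{d+6}$.

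| | Case I | Case II |
|---|---|---|
| $\lambda$ | $2^{-\Lambda}$ | $4^{-\Lambda}$ |
| $W$ | $\lfloor\Lambda/(C_1\log_2\Lambda)\rfloor$ | fixed |
| $G_0$ | $\{g_{i,0},g_{i,1}:1\le i\le d\}$ | $G$ |
| $t$ | $1/\lceil1/t_0\rceil$ | $\Lambda^{-d-1}$ |
| $M$ | fixed | $1$ |

In Case I, the numbers $t$ and $\tau$ depend only on $d$. In both cases put

$$s=\frac{\Lambda}{6W+1/2}.$$

The letter $P$ denotes factors which, for large $\Lambda$, are bounded by a fixed power of $\Lambda$ with exponent independent of $C_1$. The total number $N$ of signs satisfies $2^N\le P$, because $K=O(\log\Lambda)$.

In Case I, $s$ is asymptotic to $(C_1/6)\log_2\Lambda$. In Case II, it is proportional to $\Lambda$. We choose $C_1=C_1(d,M)$ so large that $s\ge3N+3$ for large $\Lambda$ and that the bounds $P2^{-s/4}$ in Proposition 3 tend to zero.

**4.1. Signs as binary digits.** Number the signs from $1$ to $N$. If the $k$th sign has weight $\omega$ and direction $i$, give it the *position* $\pi=\lceil\omega s\rceil+3k$. Its value at $x$ is $1$ if the binary digits $\pi+1$ and $\pi+2$ of $x_i$ agree, and $-1$ otherwise. Distinct positions differ by at least three, and all positions satisfy

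$$3\le\pi\le J-3,\qquad J=\lceil(6W-2)s\rceil+3N+3\in[\Lambda-3s,\Lambda-s].$$

In Case II, let $A_i=[0,1]$. In Case I, let $A_i$ consist of the numbers whose first digit is $1$ and whose digits $2,\dots,J$ vanish, except possibly those read by a sign of direction $i$. This is a union of at most $4^N$ dyadic intervals of length $2^{-J}$ in $[1/2,5/8]$.

Let $\nu=\bigotimes_i\nu_i$ be the uniform distribution on $A=\prod_iA_i$. Under $\nu$ the signs are independent and uniform. If $\chi_i$ is a nonempty product of distinct signs of direction $i$ with largest position $\pi$, then

$$\int_I v\chi_i\,d\nu_i=0\quad\text{for affine $v$ and dyadic $I$ of length }2^{-\pi}. \tag{8}$$

Indeed, the restrictions of $\nu_i$ to the four quarters of $I$ are translates of one another, and $\chi_i$ takes the values $\pm(1,-1,-1,1)$ on them.

Let $\Omega\subset A$ be the set where all frozen generators of all copies equal $1$. Let $y^\iota(x)$ be the vector of the remaining generators of copy $\iota$. By Lemma 1, the label $r(x)$ and the vectors $y^\iota(x)$ are independent and uniform on $\Omega$.

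A *parameter array* $\Theta$ assigns a vector $\theta^{r,\iota}\in\{\pm1\}^d$ to each label and each copy. We write $\Theta_i$ for the collection of all $i$th entries. Define

$$\varphi_\Theta(x)=\sum_{\iota=1}^M\varphi_{\theta^{r(x),\iota}}(y^\iota(x)),\qquad p_\Theta(x)=\frac{1_\Omega(x)}{|\Omega|}\prod_{\iota=1}^Mq_{\theta^{r(x),\iota}}(y^\iota(x)),\qquad \hat p_\Theta=\frac{1_\Omega}{|\Omega|}e^{\varphi_\Theta}.$$

Both $p_\Theta$ and $\hat p_\Theta$ are probability densities on $T$.

**4.2. The exact estimator.** Together with (5), the next result shows that data close to $p_\Theta$ produce an estimate close to $\hat p_\Theta$.

PROPOSITION 3. *Uniformly in $\Theta$, one has $\|p_\Theta-\hat p_\Theta\|_*\le P2^{-s/4}$. Moreover, there is $w\in H$ with $\|w\|_H\le P2^{-s/4}$ such that*

- *in Case I, $\mathrm{KL}(\hat p_\Theta\|f_w)=O(1/\Lambda)$;*
- *in Case II, $\mathrm{KL}(\hat p_\Theta\|f_w)=O(2^{-s/(4d)})$ and $w\in S_{\lfloor\Lambda\rfloor}$.*

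*Proof.* Let $\chi=\prod_i\chi_i$ be a product of distinct signs. Let $\pi_i$ be its largest position in direction $i$, or zero if there is none. By (1),

$$\|\chi\nu\|_*^2\le\lambda^{-1}\prod_i\int_0^1\Big|\int_{[x,1]}\chi_i\,d\nu_i\Big|^2dx .$$

On a dyadic interval $I$ of length $2^{-\pi_i}$, the inner integral has modulus at most $\nu_i(I)$, by (8). The $i$th factor is thus at most $2^{-\pi_i}$ in Case I and $4^{-\pi_i}$ in Case II. If $\chi$ is hidden, then $\sum_i\pi_i\ge(6W+1)s=\Lambda+s/2$, and so $\|\chi\nu\|_*\le2^{-s/4}$.

The uniform distribution on $\Omega$ has $\nu$-density $\prod(1+g)$, where $g$ runs over all frozen generators. Telescope $p_\Theta-\hat p_\Theta$ over the copies. Each term contains, for one copy, the factor

$$(q_\theta-\hat q_\theta)\prod_{g\in G\setminus G_0}(1+g).$$

By Lemma 2 and the definition of visibility, this factor is a linear combination of hidden products. The other factors involve different signs and cannot lower the weight. Thus the $\nu$-density of $p_\Theta-\hat p_\Theta$ is a linear combination of at most $2^N$ hidden products. Its coefficients are differences of expectations of signs, so they have modulus at most $2$. This proves the first assertion.

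On $\Omega$, each visible $y_B$ agrees with a cheap product. Hence $\varphi_\Theta$ agrees there with a sum of at most $M2^{|G_0|}=O(1)$ functions $F(x)=\prod_iF_i(x_i)$. Here $|F_i|\le1$, and $F_i$ is a function of signs with largest position $\pi_i$, where

$$\sum_i\pi_i\le6Ws+d(3N+1)=\Lambda-s/2+d(3N+1). \tag{9}$$

The label-dependent coefficient has been included in $F_1$. Each frozen generator has this form as well. We now replace such functions by functions $\tilde F=\prod_i\tilde F_i$ in $H$.

*Case I.* Consider the dyadic intervals $I$ of length $2^{-\pi_i-3}$ with $\nu_i(I)>0$. There are at most $4^N$ of them, and $F_i$ is constant on each. They are separated by gaps of length at least $|I|$, since digit $\pi_i+3$ vanishes on $A_i$.

Let $\tilde F_i$ retain the constant value within distance $|I|/4$ of each $I$, vanish at distance at least $|I|/2$ from all of them, and be linear in between. Then $\|\tilde F_i'\|_2^2\le P2^{\pi_i}$. By (1) and (9), $\|\tilde F\|_H^2\le P2^{-s/2}$. Let $\tilde\varphi$ be the resulting replacement for $\varphi_\Theta$. It satisfies $\|\tilde\varphi\|_\infty=O(1)$.

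To confine the density to $A$, put

$$Y_i(x)=\big(1-\Lambda2^J\operatorname{dist}(x_i,A_i)\big)_+\prod_{k\ne i}\tilde1(x_k),$$

where $\tilde1$ is the replacement for the constant $1$. Then $\|Y_i\|_H^2\le P2^{J-\Lambda}\le P2^{-s}$. The function

$$w=\tilde\varphi+\Lambda^2\Big(\sum_{g\ \text{frozen}}\tilde g+\sum_iY_i\Big)$$

therefore has the required norm.

Let $w_0$ be the constant value of $w-\tilde\varphi$ on $\Omega$. Enlarge each cube of $A$ by $2^{-J}/\Lambda$ on every side. The functions $\tilde\varphi$ and $\tilde g$ are constant on each enlarged cube. Everywhere one has $w-w_0\le\tilde\varphi$. Outside the enlarged cubes of $\Omega$, either some $Y_i$ vanishes or some $\tilde g$ equals $-1$, so $w-w_0\le\tilde\varphi-\Lambda^2$ there. Since $\int_\Omega e^{\varphi_\Theta}=|\Omega|\ge2^{-d\Lambda}$,

$$\mathrm{KL}(\hat p_\Theta\|f_w)=\log\frac{\int_Te^{w-w_0}}{|\Omega|}\le\log\Big((1+2/\Lambda)^d+O(2^{d\Lambda}e^{-\Lambda^2})\Big)=O(1/\Lambda).$$

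*Case II.* Put $k=\lceil s/(4d)\rceil$. Let $\tilde F_i$ interpolate $F_i$ at the interior nodes of level $l_i=\pi_i+2+k$, with zero boundary values. The two functions differ on $O(2^{\pi_i})$ mesh intervals, of total length $O(2^{-k})$. Hence $\|\tilde F_i'\|_2^2=O(4^{\pi_i}2^k)$. By (9), $\|\tilde F\|_H^2\le P2^{-s/2}$, and $|l|\le\Lambda$ for large $\Lambda$.

Take $w=\tilde\varphi$. It is uniformly bounded and equals $\varphi_\Theta=\log\hat p_\Theta$ outside a set of measure $O(2^{-k})$. This gives the bound on the divergence. ∎

**4.3. The component solutions.** Let

$$\mathcal L=\{l\in\mathbb N^d:\ |l|\le d(\Lambda-3s)\},\qquad\text{so that}\quad |\mathcal L|\le(d\Lambda)^d .$$

For each $l\in\mathcal L$ choose a direction $i(l)$ with $l_{i(l)}\le\Lambda-3s$.

LEMMA 3. *For $l\in\mathcal L$ and $v\in V_l$, the integral $\int vp_\Theta$ does not depend on $\Theta_{i(l)}$.*

*Proof.* Put $i=i(l)$. A term of (7) which depends on $\theta_i$ contains $g_{i,0}$, and hence does not contain $g_{i,1}$. These are the only generators in which $\xi_{i,0}$ occurs.

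Expand the $\nu$-density of $p_\Theta$ into products of signs. Every product whose coefficient depends on $\Theta_i$ contains a copy of $\xi_{i,0}$. Its largest position in direction $i$ is then at least $(6W-2)s\ge l_i$. By (8), it annihilates $V_l$. ∎

By (3), each component solution for $p_\Theta$ thus misses one of the $d$ blocks of $\Theta$. We show that no choice of coefficients of moderate size repairs this.

Let $X_1,\dots,X_M$ be independent variables, equal to each of $1$ and $-1$ with probability $2^{-d-2}$ and to $0$ otherwise. For $R>0$ define

$$\Gamma(R)=\sup_{|\psi_1|,\dots,|\psi_M|\ge\tau/2}\ \mathbb P\Big(\Big|\sum_\iota\psi_\iota X_\iota\Big|\le R+\frac\tau8\Big)^{1/2^d}.$$

PROPOSITION 4. *For $l\in\mathcal L$, let $U_l(\Theta)$ be a measurable function on $T$ which is bounded in modulus by $e^{\Lambda^2}$ and does not depend on $\Theta_{i(l)}$. Let $0<R\le\Lambda$. Then all but a fraction $o(1)$ of the arrays $\Theta$ satisfy*

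$$\hat p_\Theta\Big\{x:\Big|c_0+\sum_{l\in\mathcal L}c_lU_l(\Theta)(x)-\varphi_\Theta(x)\Big|\le R\Big\}\le\Gamma(R)+\frac1\Lambda \tag{10}$$

*simultaneously for all real $c_0$ and all coefficients with $|c_l|\le e^{\Lambda^3}$.*

*Proof.* Let $\Lambda$ be large. The set in (10) is empty if $|c_0|>e^{2\Lambda^3}$. Otherwise, round all coefficients to multiples of $e^{-\Lambda^3}$. This changes the combination by at most $\tau/8$ and leaves $\exp(O(\Lambda^{d+3}))$ coefficient vectors.

Fix one of these vectors and denote its combination, including $c_0$, by $v_\Theta$. Call $x$ *good* if $|v_\Theta(x)-\varphi_\Theta(x)|\le R+\tau/8$. Let $Z_r(\Theta)$ be the $\hat p_\Theta$-probability that $x$ is good, conditional on the label $r$. We claim that, for uniformly distributed $\Theta$ and every set $\mathcal R$ of labels,

$$\mathbb E\prod_{r\in\mathcal R}Z_r\le\Gamma(R)^{|\mathcal R|}. \tag{11}$$

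The left-hand side is the probability that the points $x^r$, $r\in\mathcal R$, are all good when they are drawn as follows. For each pair $(r,\iota)$ toss a fair coin. On heads, draw $y^{r,\iota}$ uniformly. On tails, draw it from the density $2\hat q_{\theta^{r,\iota}}-1$, which is nonnegative by Lemma 2. Then draw $x^r$ uniformly from the part of $\Omega$ with label $r$ and generator values $y^{r,1},\dots,y^{r,M}$.

Call $\theta^{r,\iota}$ *free* if $r\in\mathcal R$ and its coin shows heads. Condition on the coins, the points, and all parameters which are not free. The free entries remain independent and uniform. Let $\rho$ be the conditional probability that all points are good.

Draw two independent versions $\Theta^+,\Theta^-$ of the free entries. For $\sigma\in\{\pm1\}^d$, let $\Theta^\sigma$ take its $i$th block from $\Theta^{\sigma_i}$. Apply the Cauchy–Schwarz inequality once in each block, as in [15]. Each application doubles that block and squares the lower bound. Consequently, with probability at least $\rho^{2^d}$, all points are good for all $2^d$ arrays $\Theta^\sigma$.

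Consider the alternating average $2^{-d}\sum_\sigma\sigma_1\cdots\sigma_d(\cdot)$. It annihilates $v_{\Theta^\sigma}(x^r)$, because each summand misses a block. In $\varphi_{\Theta^\sigma}(x^r)$, it annihilates the term of copy $\iota$ unless $\theta^{r,\iota}$ is free and its two versions differ in all $d$ entries. For a free parameter this has probability $2^{-d}$. The average is then $\psi(y^{r,\iota})$ times a uniform random sign. Therefore

$$\rho^{2^d}\le\prod_{r\in\mathcal R}\mathbb P\Big(\Big|\sum_{\iota:\ \text{heads}}\psi(y^{r,\iota})X'_{r,\iota}\Big|\le R+\frac\tau8\Big),$$

where the probabilities refer to independent variables $X'_{r,\iota}$, equal to each of $\pm1$ with probability $2^{-d-1}$ and to $0$ otherwise.

The factor with index $r$ depends only on the coins and the uniform draws for that label. These are independent for different labels. Since $|\psi|\ge\tau/2$, each factor has expectation at most $\Gamma(R)^{2^d}$. Jensen's inequality now gives (11).

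We finish by the exponential moment argument of [17]. For $z>0$ one has $e^{zZ_r}\le1+(e^z-1)Z_r$. Expanding the product and using (11) gives

$$\mathbb E\,e^{z\sum_rZ_r}\le\big(1+(e^z-1)\Gamma(R)\big)^m .$$

The right-hand side is a binomial moment generating function. Hence the Chernoff–Hoeffding bound yields

$$\mathbb P\Big(\frac1m\sum_rZ_r>\Gamma(R)+\frac1\Lambda\Big)\le e^{-2m/\Lambda^2}\le e^{-2\Lambda^{d+4}} .$$

Each label has $\hat p_\Theta$-probability $1/m$. A union bound over the rounded coefficient vectors completes the proof. ∎

## 5. Examples.

We measure errors in the $L_1$-norm, as advocated in [8, section 6.1]. The first example concerns the distance to the MAP estimate. The second concerns the distance to the density which generated the data.

**5.1. Worst-case data.**

THEOREM 1. *Let $d\ge3$ and $0<\varepsilon<1$, and fix $\alpha,\beta>0$. There is $C=C(d,\varepsilon)$ such that, for every sufficiently large $n$, there are $n$ data points in $T$, not necessarily distinct, with the following property. Every function*

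$$v\in\operatorname{span}\Big\{u_l:\ 2^{|l|}\le\frac{n^d}{(\log n)^C}\Big\}\qquad\text{with}\quad\|v\|_\infty\le n^{\log n}$$

*satisfies*

$$\|f_v-f_u\|_1\ge2-\varepsilon .$$

*In particular, this holds for the classical technique, the dimension-adaptive technique, and Opticom, for every selection of such grids.*

*Proof.* We use Case I with $\Lambda=\log_2(n/\alpha)$.

*Step 1: choice of the constants.* Put $R=\log(16/\varepsilon)$. Erdős [18] proved that a sum of $k$ real numbers of modulus at least $b$, with independent uniform signs, lies in a given half-open interval of length $2b$ with probability at most

$$2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}.$$

The number $k$ of nonzero $X_\iota$ is binomial, and $\mathbb E(k+1)^{-1}\le2^{d+1}/M$. Hence

$$\Gamma(R)^{2^d}\le(2R/\tau+2)\,(2^{d+1}/M)^{1/2}.$$

Choose $M=M(d,\varepsilon)$ so that $\Gamma(R)\le\varepsilon/8$, and then choose $C_1$ as in section 4. For $C=dC_1+1$ and large $n$, all levels in the theorem belong to $\mathcal L$.

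*Step 2: the data.* Subdivide $A$ into dyadic cubes of side $2^{-\lceil\Lambda+s\rceil}$. Move the mass of $p_\Theta$ in each cube to its center, and call the result $\bar p_\Theta$. By (2),

$$\|\bar p_\Theta-p_\Theta\|_*^2\le d\,2^{-s}.$$

The same operation on $\nu$ preserves its product form and property (8). Thus Lemma 3 also holds for $\bar p_\Theta$.

The number $n_\Omega$ of small cubes in $\Omega$ is at most $4^N2^{d(4s+1)}$. By (7), all weights of $\bar p_\Theta$ are multiples of $1/n_0$, where $n_0=t^{-2dM}n_\Omega$. This integer is bounded by a power of $\log n$.

We add a few marker points, which will control the coefficients. For $l\in\mathcal L$ let

$$\Delta_l=\bigotimes_{i=1}^d\big(2\delta_{2^{-l_i}}-\delta_0-\delta_{2^{1-l_i}}\big)=\Delta_l^+-\Delta_l^- .$$

Its positive and negative parts have integer weights and mass $4^d/2$ each. Put $Q=2|\mathcal L|$. For integers $k_l\in\{1,\dots,Q\}$, to be chosen independently of $\Theta$, the markers have the counting measure

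$$\sum_{l\in\mathcal L}\big(k_l\Delta_l^++(Q-k_l)\Delta_l^-\big).$$

Their number $n_1$ is independent of the $k_l$ and bounded by a power of $\log n$.

Among the other $n-n_1$ points, take the largest possible multiple of $n_0$ and distribute them exactly according to $\bar p_\Theta$. Place the rest at the origin. By (2) and Proposition 3, the empirical measure $\mu$ satisfies

$$\|\mu-\hat p_\Theta\|_*\le2\lambda^{-1/2}\frac{n_0+n_1}{n}+\sqrt d\,2^{-s/2}+P2^{-s/4}=o(1).$$

Propositions 1 and 3 now give, uniformly in $\Theta$ and the $k_l$,

$$\|f_u-\hat p_\Theta\|_1=o(1). \tag{12}$$

Moreover, by Lemma 3 and (3), $u_l[\mu]$ does not depend on $\Theta_{i(l)}$.

*Step 3: choice of the markers.* Increase one $k_l$ by an integer $k\ge1$. This adds $(k/n)\Delta_l$ to $\mu$. Let $z$ be the resulting change of $u_l$. Subtracting the equations (3) and testing with $z$, as in Proposition 1, gives

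$$\|z\|_H^2\le\frac kn\Delta_l(z).$$

Next test with the hat function $h\in V_l$ at the node $(2^{-l_i})_i$. It satisfies $\Delta_l(h)=2^d$ and $\|h\|_H^2=O(\lambda^{1-d})$. Differentiation along the segment from $u_l$ to $u_l+z$ shows that $\|f_{u_l+z}-f_{u_l}\|_1\le2\|z\|_\infty$. Therefore

$$2^d\frac kn\le\big(\|h\|_H+2\lambda^{-1/2}\big)\|z\|_H .$$

Together these inequalities give $\Delta_l(z)\ge c\lambda^{d-1}/n$ with $c=c(d,\beta)>0$. For large $n$, this exceeds $2n^{-d-1}$.

With all other parameters fixed, at most one value of $k_l$ can thus violate

$$|\Delta_l(u_l)|>n^{-d-1}. \tag{13}$$

For each $\Theta$, independent uniform choices of the $k_l$ satisfy (13) for all $l\in\mathcal L$ with probability at least $1/2$. By averaging, we can fix the $k_l$ so that this happens for at least half of all arrays. In view of (4), Proposition 4 applies to $U_l=u_l[\mu]$. We choose an array $\Theta$ satisfying both (10) and (13).

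*Step 4: conclusion.* Let $v=\sum_{l\in\mathcal L}c_lu_l$ with $\|v\|_\infty\le n^{\log n}$. The functional $\Delta_l$ annihilates $V_{l'}$ unless $l'\ge l$ in every component. Applying it to $v$ and using (4) and (13), we obtain

$$|c_l|\le n^{d+3}\max\Big(\|v\|_\infty,\ \max_{|l'|>|l|}|c_{l'}|\Big).$$

Downward induction on $|l|$ gives $|c_l|\le n^{(d+3)d\Lambda+\log n}\le e^{\Lambda^3}$.

On $\Omega$, the function $\log(f_v/\hat p_\Theta)$ differs from $v-\varphi_\Theta$ by a constant. Split $\Omega$ according to whether this logarithm is below $-R$, in $[-R,R]$, or above $R$. By (10),

$$\int_T\min(f_v,\hat p_\Theta)\le\Gamma(R)+\frac1\Lambda+2e^{-R}\le\frac\varepsilon4+o(1).$$

Hence $\|f_v-\hat p_\Theta\|_1\ge2-\varepsilon/2-o(1)$, and (12) proves the bound. The three named techniques satisfy the restriction on $\|v\|_\infty$ by (4) and section 2.1. ∎

A single full grid is itself a combination. Proposition 2 therefore shows that the exponent $d$ in Theorem 1 is sharp.

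**5.2. Random samples from a bounded density.** The preceding data are strongly clustered. The next example shows that the effect does not depend on clustering, and that it also occurs when the MAP estimator is statistically accurate.

THEOREM 2. *Let $d\ge3$ and $0<\kappa,\eta<1$. Put $\lambda=n^{-\kappa}$ and $L=\lfloor\frac12\log_2(1/\lambda)\rfloor$. There are $\kappa_0,C>0$ such that, for every sufficiently large $n$, there is a density $f$ with $1/2\le f\le2$ and the following property. For $n$ independent samples from $f$, both statements below hold with probability at least $1-n^{-\kappa_0}$.*

1. *Every closed subspace $V$ with $S_L\subset V\subset H$ satisfies $\|f_{u_V}-f\|_1\le n^{-\kappa_0}$.*
2. *Every combination $v=\sum_{|l|\le(1-\eta)dL}c_lu_l$ with $\sum_l|c_l|\le n^{\kappa_0}$ satisfies $\|f_v-f\|_1\ge(\log n)^{-C}$. The coefficients may depend on the sample.*

*Proof.* Use Case II with $W=\lceil1/\eta\rceil$. Then $3s\le\eta\Lambda$, so the levels in the second statement belong to $\mathcal L$.

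By Lemma 3 and (4), Proposition 4 applies to $U_l=u_l[p_\Theta]$. Take $R=\tau/4$. Since $M=1$,

$$\Gamma(R)=(1-2^{-d-1})^{1/2^d}\le1-2^{-2d-1}.$$

Choose $\Theta$ satisfying (10), and put $f=\hat p_\Theta$. Lemma 2 gives $1/2\le f\le2$.

By independence and (2), the empirical measure $\mu$ satisfies $\mathbb E\|\mu-f\|_*^2\le n^{\kappa-1}$. Put $\delta=n^{-4\kappa_0}$, and let $w$ be as in Proposition 3. For sufficiently small $\kappa_0$, that proposition and Markov's inequality show that

$$\|\mu-f\|_*,\quad\|p_\Theta-f\|_*,\quad\|w\|_H,\quad \mathrm{KL}(f\|f_w)^{1/2}$$

are all at most $\delta$, with probability at least $1-n^{-\kappa_0}$. We work on this event. Inequality (5) gives $\|f_{u_V}-f\|_1\le\sqrt6\,\delta$, which proves the first statement.

By (6), $\|f_{u_l}-f_{U_l}\|_1\le\delta$. Next apply (5) with both the measure and the density equal to $p_\Theta$, and with comparison function zero. It gives

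$$\mathrm{KL}(p_\Theta\|f_{U_l})\le\int p_\Theta\log p_\Theta=O(t^2),$$

and hence $\|f_{U_l}-1\|_1=O(t)$. Outside a set of measure $O(|\mathcal L|(t+\sqrt\delta))=o(1)$, we therefore have

$$f_{U_l}\ge\tfrac12,\qquad|f_{u_l}-f_{U_l}|\le\sqrt\delta\qquad\text{for all }l\in\mathcal L .$$

There $|\log f_{u_l}-\log f_{U_l}|\le4\sqrt\delta$. Thus $v-\sum_lc_lU_l$ differs there from a constant by at most $4n^{-\kappa_0}\le\tau/8$.

It follows from (10) that $|\log(f_v/f)|>\tau/8$ on a set of $f$-probability at least $2^{-2d-1}-o(1)$. On this set $|f_v-f|\ge\tau f/16$. Consequently $\|f_v-f\|_1\ge4^{-d-3}\tau$ for large $n$. Since $\tau$ is a fixed negative power of $\Lambda$, the second statement follows. ∎

For $\lambda=n^{-2/3}$, for instance, the sparse grid in this example has $O(n^{1/3}\log^{d-1}n)$ unknowns. The classical combination technique cannot match its accuracy without a component grid of at least $n^{(1-\eta)d/3}$ cells, up to a constant factor.

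## 6. Concluding remarks.

For the estimator of [8] with a fixed prior and $d\ge3$, the combination techniques considered here need $n^d$ unknowns in the worst case, up to logarithmic factors, to reach any nontrivial fixed accuracy. The sparse grid Galerkin method needs almost linearly many. This comparison counts unknowns and does not include the cost of evaluating the log partition function.

Proposition 4 uses little about the component solver. It also applies to inexact Newton iterations or to a different regularization parameter on each grid. It requires only the stated size bounds and that each result be determined by the load vector of its own grid. It does not apply to iterated combination techniques, which pass the combined function back to the component grids.

The examples depend on $n$, and their constants are large. They are therefore consistent with good performance on particular data sets such as those in [9]. Two questions remain open here: the case $d=2$, where the chains of section 3 are unavailable, and the removal of the coefficient restriction from Theorem 2.

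## REFERENCES

[1] A. Chernov and A. Reinarz, *Sparse grid approximation spaces for space-time boundary integral formulations of the heat equation*, arXiv:1804.10986, 2018.

[2] M. Griebel, M. Schneider, and C. Zenger, *A combination technique for the solution of sparse grid problems*, in Iterative Methods in Linear Algebra, North-Holland, Amsterdam, 1992, pp. 263–281.

[3] H.-J. Bungartz and M. Griebel, *Sparse grids*, Acta Numer., 13 (2004), pp. 147–269.

[4] J. Garcke, *Regression with the optimised combination technique*, in Proceedings of the 23rd ICML, ACM Press, New York, 2006, pp. 321–328.

[5] M. Hegland, J. Garcke, and V. Challis, *The combination technique and some generalisations*, Linear Algebra Appl., 420 (2007), pp. 249–275.

[6] I. Good and R. Gaskins, *Nonparametric roughness penalties for probability densities*, Biometrika, 58 (1971), pp. 255–277.

[7] T. Leonard, *Density estimation, stochastic processes and prior information*, J. Roy. Statist. Soc. Ser. B, 40 (1978), pp. 113–146.

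[8] M. Griebel and M. Hegland, *A finite element method for density estimation with Gaussian process priors*, SIAM J. Numer. Anal., 47 (2010), pp. 4759–4792.

[9] M. Wong and M. Hegland, *Maximum a posteriori density estimation and the sparse grid combination technique*, ANZIAM J., 54 (2013), pp. C508–C522.

[10] C. Pflaum and A. Zhou, *Error analysis of the combination technique*, Numer. Math., 84 (1999), pp. 327–350.

[11] C. Reisinger, *Analysis of linear difference schemes in the sparse grid combination technique*, IMA J. Numer. Anal., 33 (2013), pp. 544–581.

[12] M. Griebel and H. Harbrecht, *On the convergence of the combination technique*, in Sparse Grids and Applications – Munich 2012, Lect. Notes Comput. Sci. Eng. 97, Springer, Cham, 2014, pp. 55–74.

[13] J. Garcke and M. Hegland, *Fitting multidimensional data using gradient penalties and the sparse grid combination technique*, Computing, 84 (2009), pp. 1–25.

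[14] J. N. Darroch, S. L. Lauritzen, and T. P. Speed, *Markov fields and log-linear interaction models for contingency tables*, Ann. Statist., 8 (1980), pp. 522–539.

[15] L. Babai, N. Nisan, and M. Szegedy, *Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs*, J. Comput. System Sci., 45 (1992), pp. 204–232.

[16] A. R. Barron and C.-H. Sheu, *Approximation of density functions by sequences of exponential families*, Ann. Statist., 19 (1991), pp. 1347–1369.

[17] A. Panconesi and A. Srinivasan, *Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds*, SIAM J. Comput., 26 (1997), pp. 350–368.

[18] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc., 51 (1945), pp. 898–902.
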